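# The Exact Error of the Normal Approximation for the Matérn Microergodic Parameter with Estimated Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaufman and Shaby showed that, on a bounded domain of dimension at most three, the maximum likelihood estimator of the Matérn microergodic parameter has the same normal limit whether the range is known or estimated. We replace this limit theorem by matching upper and lower bounds that hold for every finite set of sites, in every dimension, with no restriction on the domain. The worst-case error of the normal approximation, in Kolmogorov distance and in total variation, is comparable to an index $\kappa$ obtained by counting the dyadic cubes that contain a site. For grids in a fixed domain of dimension one, two, three or four, it has order $n^{-1/2}$, $n^{-1/2}\log n$, $n^{-1/6}$ or $(\log n)^{-1/2}$, respectively. We also give an Edgeworth expansion and determine how much is lost by fixing the range. No estimator can have error of smaller order than $\kappa^2$, apart from a term of order $n^{-1/2}$. In three dimensions this bound is $n^{-1/3}$. Maximum likelihood misses it, but we attain it with a correction built from an exactly unbiased estimator of the inverse squared range.

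## 1. Introduction

A geostatistical analysis usually starts from a Gaussian process whose covariance is known up to a few parameters. These are fitted by likelihood, and their uncertainty is reported through a normal approximation. A limit theorem does not say whether that approximation is accurate for the sites actually sampled. This matters particularly for spatial data, because one finite design can be embedded in sequences with very different limits (Zhang & Zimmerman, 2005).

The standard model for a process $Z$ on $\mathbb R^d$ is the Matérn covariance (M. Stein, 1999),
$$
\operatorname{cov}\{Z(s),Z(s')\}=\frac{\sigma^2(\|s-s'\|/\rho)^\nu}{\Gamma(\nu)2^{\nu-1}}\,\mathcal K_\nu(\|s-s'\|/\rho),\tag{1}
$$
with variance $\sigma^2$, range $\rho$, smoothness $\nu$ and modified Bessel function $\mathcal K_\nu$. On a bounded domain with $d\le3$, the microergodic parameter $c=\sigma^2/\rho^{2\nu}$ can be estimated consistently, but $\sigma^2$ and $\rho$ cannot (Zhang, 2004). The range becomes microergodic when $d\geq4$ (Anderes, 2010; Pillai, 2026). Asymptotic normality of likelihood estimators of $c$ was proved by Ying (1991) for $d=1$ and $\nu=1/2$, and by Du et al. (2009) and Wang & Loh (2011) with the range held fixed. Kaufman & Shaby (2013) used a monotonicity argument to obtain the same $N(0,2c^2)$ limit for $d\le 3$ with the range estimated over a bounded interval.

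Their theorem has since been extended in several directions. Bevilacqua et al. (2019) treat generalized Wendland covariances. Li (2022) allows a regression mean and a prior for the range with unbounded support, and proves that the posterior of $c$ is asymptotically normal. Simas & Wallin (2026) estimate the smoothness as well, on grids. The most general theory we know is that of Castruccio (2026). It gives asymptotic normality and efficiency for a wide class of spectral densities, including the Matérn model on any design when $d\le3$ and on grids in every dimension.

These results are all of first order. When $d\le3$ they assign one limit to the known, fixed and estimated range, although the simulations of Kaufman & Shaby show large differences among the three. Bachoc & Fathi (2023) bound the error of the normal approximation for M-estimators, with an application to cross-validation for Gaussian processes. To our knowledge, the order of the error in the theorem of Kaufman & Shaby has not been determined.

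Here we determine it for every design. Let $N_j$ be the number of dyadic cubes of side $2^{-j}$ that contain at least one of the $n$ sites, and put
$$
G=\sum_{j\ge0}4^{-j}N_j,\qquad F=\sum_{j\ge0}16^{-j}N_j,\qquad \kappa=\frac{G}{(nF)^{1/2}}.\tag{2}
$$
We prove that the worst-case error lies between two constant multiples of $\kappa$, where the constants depend on neither the sample size, the sites nor the domain. For a fixed range, $\kappa$ is replaced by $\min(1,F^{1/2}\kappa)$, which quantifies the advantage of joint estimation. We also prove a lower bound for arbitrary estimators and, for grids in a fixed domain, give estimators that attain it.

## 2. Finite-Sample Theory for Estimation

### 2.1 Preliminaries

Let $S=\{s_1,\dots,s_n\}$ be any set of $n\ge2$ distinct points in $\mathbb R^d$, $d\geq1$. We observe $Z_n=\{Z(s_1),\dots,Z(s_n)\}^{\mathrm T}$, where $Z$ is Gaussian with mean zero and covariance (1). The smoothness $\nu>0$ is known, and $\rho\in[\rho_L,\rho_U]$ for given $0<\rho_L<\rho_U<\infty$.

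It is convenient to work with $a=\rho^{-2}$, which lies in $J=[a_L,a_U]=[\rho_U^{-2},\rho_L^{-2}]$. Put $m=\nu+d/2$ and, for $x\in\mathbb R^n$, let $\hat x(\omega)=\sum_kx_ke^{i\omega^{\mathrm T}s_k}$. Then $Z_n\sim N\{0,c\Sigma(a)\}$, where
$$
x^{\mathrm T}\Sigma(a)x=\frac{\Gamma(m)}{\pi^{d/2}\Gamma(\nu)}\int|\hat x(\omega)|^2(a+\|\omega\|^2)^{-m}\,d\omega.\tag{3}
$$
For fixed $a$, the likelihood is maximized at $\hat c_a=Z_n^{\mathrm T}\Sigma(a)^{-1}Z_n/n$. Let $\hat a$ maximize the profile likelihood over $J$. Ties are broken by any measurable rule unaffected by rescaling $Z_n$, such as taking the smallest maximizer. The joint maximum likelihood estimator of $c$ is $\hat c=\hat c_{\hat a}$.

The true value is $(c_0,a_0)$. For an estimator $\tilde c$, define
$$
X(\tilde c)=(n/2)^{1/2}(\tilde c/c_0-1).
$$
Let $e_K(\tilde c)$ and $e_{TV}(\tilde c)$ be the Kolmogorov and total variation distances between the law of $X(\tilde c)$ and $N(0,1)$, so that $e_K\le e_{TV}$. An unadorned supremum is over $(c_0,a_0)\in(0,\infty)\times J$. The standard normal density and distribution function are $\phi$ and $\Phi$.

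Unless we say otherwise, $C$ and the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,\nu,\rho_L,\rho_U$. Inequalities between symmetric matrices refer to their quadratic forms. We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

The cubes in (2) are the sets $2^{-j}(k+[0,1)^d)$, $k\in\mathbb Z^d$, so $N_j$ increases to $n$. For $k\le n$, let $\delta_k=\max\{2^{-j}:j\geq 0,\ N_j\ge k\}$. Then $G=\frac43\sum_k\delta_k^2$ and $F=\frac{16}{15}\sum_k\delta_k^4$. Together with the Cauchy–Schwarz inequality, this gives
$$
1\le F\le G\le 4n/3,\qquad n^{-1/2}\le\kappa\le(5/3)^{1/2}.\tag{4}
$$

### 2.2 Joint Estimation of Variance and Range

The result to be improved is Theorem 2 of Kaufman & Shaby (2013), which in our notation reads as follows. We do not use it in our proofs.

**Theorem 1.** *For increasing designs in a bounded subset of $\mathbb R^d$, $d\le3$, $\hat c\to c_0$ almost surely and $X(\hat c)\to N(0,1)$ in distribution.*

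We need four lemmas. The first connects the cube counts with the derivatives of the covariance matrix. For $p=1,2$, define
$$
A_p(a)=(-1)^p\,\Sigma(a)^{-1/2}\Sigma^{(p)}(a)\Sigma(a)^{-1/2},\qquad T(a)=\operatorname{tr}A_1(a).
$$
The Fisher information for $a$ is $\operatorname{tr}A_1^2/2$. Castruccio (2026, Theorem 2) bounds its maximum over designs in a fixed domain, whereas we need its order for each design. The proof pairs a Jackson inequality with a Bernstein inequality of the kind used in scattered data approximation (Narcowich et al., 2006).

**Lemma 1.** *Uniformly in $a\in J$, we have $0\le A_p\le CI$, $\operatorname{tr}A_1\asymp G$, $\operatorname{tr}A_1^2\asymp F$ and $\operatorname{tr}A_2\lesssim F$.*

*Proof.* For $r>d/2$, put $|x|_r^2=\int|\hat x|^2(1+\|\omega\|^2)^{-r}d\omega$. Up to a constant, $|x|_r$ is the norm of the functional $u\mapsto\sum_kx_ku(s_k)$ on the Sobolev space $H^r(\mathbb R^d)$. By (3), the ordered eigenvalues of $A_p$ are comparable to the min–max values of $|x|_{m+p}^2/|x|_m^2$. In particular, they are positive and bounded.

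For the upper bounds, take a multiresolution analysis with a compactly supported orthonormal scaling function having more than $m+2$ continuous derivatives (Daubechies, 1988). Let $\Pi_j$ be its projection at level $j$. For $0\le r\le m+2$,
$$
\|u\|_{H^r}^2\asymp\|\Pi_0u\|_{L^2}^2+\sum_{j\ge0}4^{jr}\|(\Pi_{j+1}-\Pi_j)u\|_{L^2}^2
$$
(Meyer, 1992, Ch. 2). Hence $\|u-\Pi_ju\|_{H^m}\lesssim2^{-jp}\|u\|_{H^{m+p}}$.

At most $CN_j$ scaling functions of level $j$ are nonzero somewhere on $S$. If $x$ annihilates all of them, then $\sum_k x_ku(s_k)=\sum_k x_k(u-\Pi_ju)(s_k)$, so $|x|_{m+p}\lesssim2^{-jp}|x|_m$. Thus at most $CN_j$ eigenvalues of $A_p$ exceed $C4^{-jp}$. Grouping the eigenvalues between successive thresholds gives $\operatorname{tr}A_p^q\lesssim\sum_j4^{-jpq}N_j$ for $q=1,2$. This proves the three upper bounds.

For the lower bounds, fix $j\ge0$ and put $\delta=2^{-j}$. Choose one site in each occupied cube, and keep the largest of the $2^d$ classes defined by the parities of the cube indices. This leaves at least $2^{-d}N_j$ sites at mutual distance at least $\delta$. Let $x$ be supported on them, and let $\psi\neq0$ be smooth and supported in the open ball of radius $1/2$.

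For any $\zeta\in\mathbb R^d$, the functions $x_ke^{-i\zeta^{\mathrm T}(s-s_k)/\delta}\psi\{(s-s_k)/\delta\}$ have disjoint supports. Plancherel's identity for their sum gives
$$
\int|\hat x(\omega)|^2|\hat\psi(\delta\omega-\zeta)|^2d\omega=(2\pi)^d\|\psi\|_{L^2}^2\,\delta^{-d}\|x\|^2,
$$
where $\hat\psi$ is the Fourier transform of $\psi$. Multiply by $(1+\|\zeta\|^2)^{-r}$ and integrate over $\zeta$. Since $\hat\psi$ decays rapidly, convolution with $|\hat\psi|^2$ changes this weight by a factor bounded above and below. Therefore
$$
I_r:=\int|\hat x|^2(1+\delta^2\|\omega\|^2)^{-r}d\omega\asymp\delta^{-d}\|x\|^2\qquad(r=m,\ m+1).
$$
Splitting the integral that defines $|x|_m^2$ at $\|\omega\|=1/\delta$, we obtain
$$
|x|_m^2\le2\delta^{-2}|x|_{m+1}^2+2^m\delta^{2m}I_m\lesssim\delta^{-2}|x|_{m+1}^2+\delta^{2m}I_{m+1}\le2\delta^{-2}|x|_{m+1}^2 .
$$
So at least $2^{-d}N_j$ of the eigenvalues $\lambda_k$ of $A_1$ are at least $4^{-j}/C$. For $q=1,2$, it follows that
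$$
\sum_j4^{-jq}N_j\lesssim\sum_k\ \sum_{j:\,4^{-j}\le C\lambda_k}4^{-jq}\lesssim\sum_k\lambda_k^q.\qquad\square
$$

Lemma 1 gives $\kappa$ a statistical meaning. It is comparable to $T/(n\operatorname{tr}A_1^2)^{1/2}$, the absolute correlation between the scores for $c$ and $a$. It thus measures how far the two parameters are from being orthogonal in the sense of Cox & Reid (1987).

From now on, write $t=a-a_0$, $\hat t=\hat a-a_0$, $\Sigma_0=\Sigma(a_0)$ and $T_0=T(a_0)$. Define
$$
M(a)=\Sigma_0^{1/2}\Sigma(a)^{-1}\Sigma_0^{1/2},\qquad H(a)=\operatorname{tr}A_1(a)^2-T(a)^2/n.
$$
Let $e^{\eta_1},\dots,e^{\eta_n}$ be the eigenvalues of $M(a)$, and let $\bar\eta$ be the mean of the $\eta_k$. Note that $\log\det M(a)=\int_{a_0}^aT$.

**Lemma 2.** *The following statements hold uniformly in $a,a_0\in J$.*

1. *Each $\eta_k$ has the sign of $t$. Moreover, $|\eta_k|\lesssim|t|$, $\sum_k|\eta_k|\asymp|t|G$ and $\sum_k\eta_k^2\asymp t^2F$.*
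2. *We have $|T'(a)|\lesssim F$ and $|H(a)-H(a_0)|\lesssim|t|F$.*
3. *There is a constant $\kappa_0>0$ such that, if $\kappa\le\kappa_0$, then $H(a)\gtrsim F$ and $\sum_k(\eta_k-\bar\eta)^2\gtrsim t^2F$.*

*Proof.* By (3), moving from $a_0$ to $a$ multiplies the quadratic forms of $\Sigma$ and $-\Sigma'$ by factors $e^{O(|t|)}$. Hence $M\asymp I$. Integrating $-\Sigma'$ from $a_0$ to $a$ gives $(I-M^{-1})/t\asymp A_1(a_0)$ for $t\ne0$. Part 1 follows from the min–max principle and Lemma 1.

Next, $T'=\operatorname{tr}A_1^2-\operatorname{tr}A_2=O(F)$. The ordered eigenvalues of $A_1$ change by factors $e^{O(|t|)}$, so $|H(a)-H(a_0)|\lesssim|t|(F+G^2/n)$. Since $G^2/n=\kappa^2F$, this proves part 2. The same identity gives $H\ge F(C^{-1}-C\kappa^2)$ and $\sum_k(\eta_k-\bar\eta)^2\ge t^2F(C^{-1}-C\kappa^2)$, which proves part 3. $\square$

The next lemma splits $\hat c$ into the known-range estimator and an exactly independent factor. The independence is an instance of the theorem of Basu (1955). The tail bound adapts the Hellinger method of Ibragimov & Has'minskii (1981).

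**Lemma 3.** *We have*
$$
\hat c/c_0=(\chi/n)\,e^{\Delta/n},\tag{5}
$$
*where $\chi=n\hat c_{a_0}/c_0$ has the $\chi^2_n$ distribution and $\Delta$ is independent of $\chi$. Let $\Lambda$ be twice the log likelihood ratio for testing $a=a_0$. If $\kappa\le\kappa_0$, then for a constant $\varepsilon_0>0$,*
$$
E\exp(3\Lambda/8+\varepsilon_0F\hat t^{\,2})\lesssim1,\tag{6}
$$
$$
\|\Delta-T_0\hat t\|_2\lesssim1,\qquad\|\Delta\|_2\lesssim n^{1/2}\kappa.\tag{7}
$$

*Proof.* Let $\xi=(c_0\Sigma_0)^{-1/2}Z_n\sim N(0,I)$. Then $\chi=\|\xi\|^2$ is independent of $U=\xi/\|\xi\|$, and $\hat c_a/c_0=(\chi/n)U^{\mathrm T}M(a)U$. The profile likelihood divided by its value at $a_0$ is
$$
L(a)=\{\det M(a)\}^{1/2}\{U^{\mathrm T}M(a)U\}^{-n/2}.
$$
Thus $\hat a$ and $\Lambda=2\log L(\hat a)\geq0$ are functions of $U$, and (5) holds with
$$
\Delta=\int_{a_0}^{\hat a}T(a)\,da-\Lambda.\tag{8}
$$

As a function of $U$, $L(a)$ is the angular Gaussian density (Tyler, 1987). That is, it is the density of $U$ under parameter $a$, relative to the uniform law. Put $\ell=\log L$. Then $2\ell'(a)=T(a)-nU_a^{\mathrm T}A_1(a)U_a$, where $U_a$ is the direction of $\Sigma(a)^{-1/2}Z_n$. Under parameter $a$ this direction is uniform, so
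$$
E\{L(a)\ell'(a)^2\}=\frac{n}{2(n+2)}H(a)\lesssim F.\tag{9}
$$

Next put $y_k=\eta_k-\bar\eta$ and $\tilde M=e^{-\bar\eta}M(a)$. Then $\det\tilde M=1$ and $L=(U^{\mathrm T}\tilde MU)^{-n/2}$. The density of $N(0,\tilde M^{-1})$ relative to $N(0,I)$ is $\tilde L=\exp\{-\xi^{\mathrm T}(\tilde M-I)\xi/2\}$. We have $E(\tilde L\mid U)=L$ and $\{\tilde L>1\}=\{L>1\}$. Consequently,
$$
E\min(1,L)=E\min(1,\tilde L)\le E\tilde L^{1/2}=\prod_k\cosh(y_k/2)^{-1/2}.
$$
Also $(EL^{1/2})^2\le E\min(1,L)\,E\max(1,L)\le2E\min(1,L)$. The $y_k$ are bounded, so part 3 of Lemma 2 gives a constant $\varepsilon_0>0$ with
$$
EL(a)^{1/2}\le2^{1/2}\exp(-4\varepsilon_0Ft^2).\tag{10}
$$

Let $g(a)=L(a)^{3/4}\exp(\varepsilon_0Ft^2)$, so that $g(a_0)=1$. For any random variable $Y$, we have $E(L^{3/4}|Y|)\le\{E(LY^2)\,EL^{1/2}\}^{1/2}$. Hence (9) and (10) give
$$
E|g'(a)|\lesssim(F^{1/2}+F|t|)\exp(-\varepsilon_0Ft^2).
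$$
It follows that $Eg(\hat a)\le1+\int_JE|g'(a)|\,da\lesssim1$, which is (6).

Finally, (8) and part 2 of Lemma 2 give $|\Delta-T_0\hat t|\lesssim F\hat t^{\,2}+\Lambda$. Now (7) follows from (6), because $T_0F^{-1/2}\asymp n^{1/2}\kappa\ge1$. $\square$

Independence turns moment bounds on $\Delta$ into an expansion of the density.

**Lemma 4.** *Suppose $\tilde c/c_0=(\chi/n)e^{\Delta/n}$, where $\chi\sim\chi_n^2$ and $\Delta$ is any square-integrable variable independent of $\chi$. Put $b=E\Delta$ and $R=(1+E\Delta^2)/n$. The density $f$ of $X(\tilde c)$ satisfies*
$$
\int\Big|f(x)-\phi(x)\Big\{1+\frac{bx+\frac23(x^3-3x)}{(2n)^{1/2}}\Big\}\Big|\,dx\lesssim R,\tag{11}
$$
*and*
$$
\frac{1+|b|}{Cn^{1/2}}-CR\le e_K(\tilde c)\le e_{TV}(\tilde c)\le C\frac{1+|b|}{n^{1/2}}+CR.\tag{12}
$$

*Proof.* Put $s=(2/n)^{1/2}$ and $x(y)=(e^{sy}-1)/s$. The density $g$ of $s^{-1}\log(\chi/n)$ is proportional to $\exp(y/s-e^{sy}/s^2)$. Thus $g'=-xg$ and $g''=(x^2-e^{sy})g$. Under $g$, both $x^2$ and $e^{sy}$ have mean one, so $\int|g''|\le2$.

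The variable $s^{-1}\log(\tilde c/c_0)$ has density $Eg\{y-(2n)^{-1/2}\Delta\}$. Taylor's formula in $L^1$, followed by the change of variable $y\mapsto x(y)$, gives
$$
\int\big|f(x)-f_0(x)\{1+(2n)^{-1/2}bx\}\big|\,dx\le E\Delta^2/(2n),
$$
where $f_0$ is the standardized $\chi_n^2$ density. The nonuniform local Edgeworth expansion (Petrov, 1975, Ch. VII) states that
$$
\big|f_0(x)-\phi(x)\{1+\tfrac23(2n)^{-1/2}(x^3-3x)\}\big|\lesssim n^{-1}(1+x^4)^{-1}.
$$
Substituting this costs $O\{(1+|b|)/n\}=O(R)$, and proves (11).

The upper bound in (12) is then immediate. For the lower bound, the distribution function of $X(\tilde c)$ is
$$
\Phi(x)-(2n)^{-1/2}\phi(x)\{b+\tfrac23(x^2-1)\}+O(R).\tag{13}
$$
Evaluate this at $x=0$ and $x=1$, and use $\max(|b-2/3|,|b|)\gtrsim1+|b|$. $\square$

We can now prove the main result. Write $\beta(a_0)=E\hat a-a_0$ for the bias of $\hat a$, which does not depend on $c_0$.

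**Theorem 2.** *There is a constant $C$, depending only on $d,\nu,\rho_L,\rho_U$, such that the following statements hold for every set of $n\ge2$ distinct sites in $\mathbb R^d$.*

1. *The joint maximum likelihood estimator satisfies*
$$
\kappa/C\le\sup e_K(\hat c)\le\sup e_{TV}(\hat c)\le C\kappa .
$$
2. *If $\kappa\le\kappa_0$, the density of $X(\hat c)$ has the expansion (11) with remainder at most $C\kappa^2$, and $|b-T_0\beta(a_0)|\le C$.*
3. *Every estimator $\tilde c$ satisfies $\sup e_K(\tilde c)\ge\kappa^2/C-Cn^{-1/2}$.*

*Proof.* When $\kappa\le\kappa_0$, (4) and (7) give $R\lesssim\kappa^2$, $b=T_0\beta+O(1)$ and $1+|b|\lesssim n^{1/2}\kappa$. Lemma 4 then gives part 2 and the upper bound in part 1. That upper bound is trivial when $\kappa>\kappa_0$.

*Part 3.* We use the two-point method (Le Cam, 1986), keeping a second-order term. Put $s=(2/n)^{1/2}$. Let $P_0$ and $P_1$ be the laws of the data at $(1,a_L)$ and $(e^s,a_L+t)$, where $t=\varepsilon\kappa F^{-1/2}$. Here $\varepsilon$ is a small constant to be chosen, and the other constants in this step do not depend on it. For small $\varepsilon$ we have $a_L+t\in J$.

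In suitable linear coordinates, the data are independent normal variables $\xi_k$. Their variances are $1$ under $P_0$ and $e^{y_k}$ under $P_1$, where now $y_k=s-\eta_k$. Define
$$
v^2=\tfrac12\sum_k y_k^2=1-s\sum_k\eta_k+\tfrac12\sum_k\eta_k^2.
$$
By Lemma 2, $s\sum_k\eta_k\asymp\varepsilon\kappa^2$ and $\sum_k\eta_k^2\asymp\varepsilon^2\kappa^2$. For small $\varepsilon$, therefore,
$$
1/2\le v^2\le1-\varepsilon\kappa^2/C,\qquad\sum_k|y_k|^3\lesssim r:=n^{-1/2}+\varepsilon^3\kappa^3 .
$$
The log likelihood ratio is $\frac12\sum_k\{(1-e^{-y_k})\xi_k^2-y_k\}$. Its mean is $-v^2/2+O(r)$ under $P_0$ and $v^2/2+O(r)$ under $P_1$. Under both laws, its variance is $v^2+O(r)$ and is bounded below, and the third absolute central moments of its terms sum to $O(r)$. Apply the Berry–Esseen inequality under each law to the event that the log likelihood ratio is positive. This shows that the total variation distance between $P_0$ and $P_1$ is $2\Phi(v/2)-1+O(r)$.

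Let $e^*=\sup e_K(\tilde c)$. The event $\{\tilde c\le e^{s/2}\}$ has probability at least $\Phi(1/2)-e^*-Cs$ under $P_0$ and at most $\Phi(-1/2)+e^*+Cs$ under $P_1$. Hence
$$
e^*\ge\Phi(1/2)-\Phi(v/2)-Cr\ge\varepsilon\kappa^2/C-C\varepsilon^3\kappa^3-Cn^{-1/2}.
$$
Since $\kappa$ is bounded, a small enough $\varepsilon$ gives part 3.

*The lower bound in part 1.* We first show that, when $\kappa\le\kappa_0$,
$$
\max\{\beta(a_L),-\beta(a_U)\}\gtrsim F^{-1/2}.\tag{14}
$$
Write $P_a$ for the law at $(1,a)$. By (6), there is a constant $C_1$ such that $P_a(|\hat a-a|\ge C_1F^{-1/2}/2)\le1/2$ for all $a\in J$. Put
$$
t=\min(C_1F^{-1/2},\,a_U-a_L)\asymp F^{-1/2},\qquad a_1=a_L+t,\qquad \mathcal B=\{\hat a>a_L+t/2\}.
$$
If $P_{a_1}(\mathcal B)<1/2$, the choice of $C_1$ forces $a_1=a_U$. Since $\hat a\le a_U$, we then have $-\beta(a_U)\ge t/4$.

Suppose instead that $P_{a_1}(\mathcal B)\ge1/2$. The Kullback–Leibler divergence of $P_{a_1}$ from $P_{a_L}$ is $\frac12\sum_k(e^{-\eta_k}-1+\eta_k)\lesssim t^2F\lesssim1$. It is also at least $P_{a_1}(\mathcal B)\log\{1/P_{a_L}(\mathcal B)\}-\log2$. So $P_{a_L}(\mathcal B)\gtrsim1$, and $\hat a\ge a_L$ gives $\beta(a_L)\gtrsim t$. This proves (14).

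By (14) and part 2, $1+|b|\gtrsim GF^{-1/2}=n^{1/2}\kappa$ at one endpoint of $J$. Then (12) gives $\sup e_K(\hat c)\ge\kappa/C-C\kappa^2$. This is the required bound when $\kappa\le\kappa_1$, for a small constant $\kappa_1\le\kappa_0$.

When $\kappa>\kappa_1$, it is enough to bound $\sup e_K(\hat c)$ below by a positive constant. Part 3 does so for $n$ larger than some constant $n_0$. For $n\le n_0$, we have $X(\hat c)>-(n_0/2)^{1/2}$ almost surely, so $e_K(\hat c)\ge\Phi\{-(n_0/2)^{1/2}\}$. $\square$

Consider any sequence of designs with $n\to\infty$, nested or not and bounded or not. By Theorem 2, the normal limit in Theorem 1 holds uniformly in the parameters if and only if $\kappa\to0$. When this condition fails, no other estimator has that uniform limit either. On a bounded domain we obtain a sharper form of both conclusions of Theorem 1.

**Corollary 1.** *Let the sites lie in a bounded set $D\subset\mathbb R^d$, $d\le4$, and allow constants to depend on $D$. For $d=1,2,3,4$ respectively, every design satisfies*
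$$
\sup e_{TV}(\hat c)\lesssim n^{-1/2},\qquad n^{-1/2}\log n,\qquad n^{-1/6},\qquad(\log n)^{-1/2}.
$$
*For increasing designs, $\limsup_n\pm X(\hat c)/(2\log\log n)^{1/2}=1$ almost surely.*

*Proof.* We have $N_j\le\min(C2^{jd},n)$. For $d=1,2,3$, this gives $F\asymp1$ and $G\lesssim1$, $\log n$ and $n^{1/3}$, respectively.

For $d=4$, the sequence $16^{-j}N_j$ is bounded and nonincreasing, so its $j$th term is at most $F/(j+1)$. The terms of $G$ with $4^j\le n^{1/4}$ sum to $O(n^{1/4})$. Every other term is at most $\min(C4^jF/\log n,\,4^{-j}n)$, and these bounds sum to $O\{(nF/\log n)^{1/2}\}$. Hence $\kappa\lesssim(\log n)^{-1/2}$. The first claim follows from Theorem 2.

For increasing designs, $\chi$ is the sum of the first $n$ squared standardized innovations, which are independent $\chi_1^2$ variables. So $X(\hat c_{a_0})$ obeys the classical law of the iterated logarithm. By (6) and the Borel–Cantelli lemma, $\Lambda+F\hat t^{\,2}=O(\log n)$ almost surely. Then (8) gives $\Delta=O\{\kappa(n\log n)^{1/2}+\log n\}=O(n^{1/2})$. By (5), $X(\hat c)-X(\hat c_{a_0})$ is almost surely bounded. $\square$

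The expansion also applies to the Wald interval $\hat c(1\pm zs)$, with $s=(2/n)^{1/2}$ and $z>0$ fixed. For $zs\le1/2$, this interval covers $c_0$ exactly when $-z/(1+zs)\le X(\hat c)\le z/(1-zs)$. These limits equal $\pm z+z^2s+O(s^2)$, and both $\phi$ and the correction term in (13) are even. The two-sided coverage is therefore $2\Phi(z)-1+O(\kappa^2)$, with a constant that also depends on $z$.

### 2.3 Behaviour at a Given Range

The lower bound in Theorem 2 was obtained at an endpoint of $J$, so it is natural to ask what happens elsewhere. When $F$ is large, the error at interior points can be smaller. In the setting of Theorem 1, however, the order $\kappa$ is sharp at all but finitely many ranges.

**Theorem 3.**

1. *For every design, if $a_0$ is at distance at least $\tau>0$ from both endpoints of $J$, then $e_{TV}(\hat c)\lesssim\tau^{-2}\kappa F^{-1/2}+\kappa^2$.*
2. *For every sequence of designs with $n\to\infty$ in a bounded set $D\subset\mathbb R^d$, $d\le3$, we have $\limsup_ne_K(\hat c)/\kappa>0$ for all but finitely many $a_0\in J$.*

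*Proof. Part 1.* We may assume $\kappa\le\kappa_0$. Note that $n^{-1/2}\le\kappa F^{-1/2}$ and $\tau\lesssim1$. By (12) and part 2 of Theorem 2, it therefore suffices to prove $|\beta(a_0)|\lesssim\tau^{-2}/F$.

Let $Q(a)=M'(a)-T(a)M(a)/n$ and $\Psi(a)=\xi^{\mathrm T}Q(a)\xi$. Since $2\ell'=-n\Psi/\xi^{\mathrm T}M\xi$, we have $\Psi(\hat a)=0$ unless $\hat a$ is an endpoint. The matrix $B=\Sigma(a)^{-1/2}\Sigma_0^{1/2}$ has bounded operator norm, and
$$
M=B^{\mathrm T}B,\qquad M'=B^{\mathrm T}A_1B,\qquad M''=B^{\mathrm T}(2A_1^2-A_2)B.
$$
Lemmas 1 and 2, with (4), thus give $\|Q\|_{HS}+\|Q'\|_{HS}\lesssim F^{1/2}$.

Taylor expansion of $\Sigma_0$ about $a$ gives $BB^{\mathrm T}=I+tA_1+t^2\Omega$, where $0\le\Omega\lesssim A_2$. Hence
$$
E\Psi(a)=\operatorname{tr}\{(A_1-TI/n)BB^{\mathrm T}\}=tH(a)+O(t^2F)=tH(a_0)+O(t^2F).
$$
Put $\Psi^\circ(a)=\Psi(a)-\operatorname{tr}Q(a)$. Then
$$
H(a_0)\hat t=\Psi(\hat a)-\Psi^\circ(a_0)-\{\Psi^\circ(\hat a)-\Psi^\circ(a_0)\}+O(F\hat t^{\,2}).
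$$
The second term on the right has mean zero, and the last has bounded mean by (6). For the other two, the Cauchy–Schwarz inequality and (6) give
$$
E|\Psi(\hat a)|\le\sum_{a\in\{a_L,a_U\}}\|\Psi(a)\|_2\operatorname{pr}(\hat a=a)^{1/2}\lesssim Fe^{-\varepsilon_0F\tau^2/2}\lesssim\tau^{-2},
$$
$$
E|\Psi^\circ(\hat a)-\Psi^\circ(a_0)|\le\int_J2^{1/2}\|Q'(a)\|_{HS}\operatorname{pr}(|\hat t|\ge|t|)^{1/2}\,da\lesssim1 .
$$
Since $H(a_0)\gtrsim F$, part 1 follows.

*Part 2.* Constants may now depend on $D$, so $F\asymp1$ and $\kappa\to0$. We show that the bias functions extend to a normal family of holomorphic functions.

Fix $a_0\in J$ and use (3) to define $\Sigma(a)$ for complex $a$ with $|t|\le a_L/2$. The real and imaginary parts of $\Sigma_0^{-1/2}\Sigma(a)\Sigma_0^{-1/2}-I$ are symmetric and lie between $\pm C|t|A_1(a_0)$. Comparing diagonal entries in an eigenbasis of each part shows that their Hilbert–Schmidt norms are $O(|t|)$. So there is a radius $r_0>0$, independent of $n$ and $a_0$, such that $M(a)=M_1+iM_2$ exists and satisfies $\|M(a)-I\|_{HS}\le1/2$ for $|t|<r_0$.

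On this disc, $(2\pi)^{-n/2}(\det M)^{1/2}\exp(-\xi^{\mathrm T}M\xi/2)$ is holomorphic in $a$. Its $L^1$ norm in $\xi$ is
$$
|\det M|^{1/2}(\det M_1)^{-1/2}=\prod_k(1+\theta_k^2)^{1/4}\le e^{1/4},
$$
where the $\theta_k$ are the eigenvalues of $M_1^{-1/2}M_2M_1^{-1/2}$, whose squares sum to at most one. Integrating the bounded statistic $\hat a$ against this function extends $\beta$ holomorphically to the disc, with a bound independent of $n$. By the identity theorem, the extensions agree where discs overlap.

By Montel's theorem, a subsequence of the bias functions converges to a holomorphic limit on a connected neighbourhood of $J$. The limit is not identically zero, by (14), so it has finitely many zeros in $J$. At any other $a_0$, the ratio $(1+|b|)/G$ is eventually bounded away from zero along the subsequence. Now apply (12). $\square$

For comparison, the error of the fixed-range estimator can be read directly from Lemma 2.

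**Theorem 4.** *For every design and all $a_0,a_1\in J$,*
$$
n^{-1/2}+e_K(\hat c_{a_1})\asymp n^{-1/2}+\min(1,\,|a_1-a_0|F^{1/2}\kappa).
$$

*Proof.* In an eigenbasis of $M(a_1)$, we have $X(\hat c_{a_1})=(2n)^{-1/2}\sum_k(e^{\eta_k}\xi_k^2-1)$. By Lemma 2, its mean $\mu$ satisfies $|\mu|\asymp|a_1-a_0|Gn^{-1/2}=|a_1-a_0|F^{1/2}\kappa$. Its variance $\varsigma^2$ satisfies $\varsigma^2\asymp1$ and $|\varsigma^2-1|\lesssim|\mu|$. By the Berry–Esseen inequality, its law is within $O(n^{-1/2})$ of $N(\mu,\varsigma^2)$ in Kolmogorov distance. The Kolmogorov distance from $N(\mu,\varsigma^2)$ to $N(0,1)$ is $O\{\min(1,|\mu|)\}$ and is at least $|\Phi(\mu)-1/2|$. $\square$

### 2.4 Correction for Bias

Part 2 of Theorem 2 attributes the gap between $\kappa$ and $\kappa^2+n^{-1/2}$ to the bias of $\hat a$. When $d\le3$ and the domain is bounded, $a$ cannot be estimated consistently, so the usual plug-in estimate of this bias is not available. We show that $a$ can nevertheless be estimated without any bias from one realization on an arbitrarily small ball. The construction combines the Bessel equation with the Gaussian integration by parts formula of C. Stein (1981).

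Let $d\in\{2,3\}$ and $r>0$. Fix seven linearly independent, smooth, odd functions $\psi_1,\dots,\psi_7$, supported in the open ball of radius $r/2$ about the origin. For $k,l=1,\dots,7$ and $u\geq0$, define
$$
p_{kl}(u)=u^{d-1}\int_{\|\theta\|=1}\int\psi_k(s+u\theta)\psi_l(s)\,ds\,d\theta,\qquad q_{kl}=p_{kl}''-(1-2\nu)(p_{kl}/u)'.
$$
Both $p_{kl}$ and $p_{kl}/u$ are smooth on $[0,r]$ and vanish near $r$, so $q_{kl}$ is bounded. Let $w_{kl}(s)=q_{kl}(\|s\|)/(\alpha_d\|s\|^{d-1})$, where $\alpha_d$ is the area of the unit sphere. Put
$$
Y_k=\int\psi_k(s)Z(s)\,ds,\qquad W_{kl}=2\nu p_{kl}'(0)Z(0)+\int w_{kl}(s)Z(s)\,ds,
$$
$$
a^*=Z(0)\sum_{k,l}W_{kl}\,\Theta_{kl}(Y),\qquad\Theta_{kl}(y)=\frac{\partial}{\partial y_k}\frac{y_l}{\|y\|^2}.
$$

**Lemma 5.** *For all $c_0>0$ and $a_0\in J$, $Ea^*=a_0$.*

*Suppose further that the origin is a site and that every $s$ with $\|s\|\le r$ is within distance $h$ of a site. Let $a_h^*$ be obtained from $a^*$ by replacing $Z(s)$ throughout with the observation at a nearest site $\pi(s)$. There is $h_0>0$ such that, for $h\le h_0$,*
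$$
|Ea_h^*-a_0|\lesssim h,\qquad\|a_h^*\|_2\lesssim1.
$$
*Here $h_0$ and the constants may also depend on $r$ and the $\psi_k$.*

*Proof.* Both statistics are unchanged by rescaling $Z$, so take $c_0=1$. Let $K(u)$ be the covariance (1) at distance $u$. The Bessel equation gives $K''+(1-2\nu)K'/u=a_0K$ for $u>0$, and $uK'(u)\to0$ as $u\to0$.

The covariance matrix $V$ of $Y$ has entries $V_{kl}=\int_0^rKp_{kl}\,du$. Integrating by parts on $[\epsilon,r]$ and letting $\epsilon\to0$ gives
$$
a_0V_{kl}=2\nu p_{kl}'(0)K(0)+\int_0^rKq_{kl}\,du=E\{Z(0)W_{kl}\}.
$$
The law of $Z$ is invariant under $s\mapsto-s$. This reflection changes the sign of $Y$ and fixes $Z(0)$ and $W$. So $Y$ is uncorrelated with $\{Z(0),W\}$, and hence independent of it.

The $\psi_k$ are linearly independent and the spectral density is positive, so $V\asymp I$ uniformly on $J$. In dimension seven this gives $E\|Y\|^{-6}\lesssim1$. Since $|\Theta_{kl}(y)|\lesssim\|y\|^{-2}$, Gaussian integration by parts applies to the vector field $y/\|y\|^2$ and yields
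$$
\sum_{k,l}V_{kl}\,E\Theta_{kl}(Y)=E(Y^{\mathrm T}Y/\|Y\|^2)=1.
$$
The last two displays and independence give $Ea^*=a_0$.

We turn to the discretization. Because $m>d/2$ and $d\geq2$, $H^m$ embeds in the Sobolev space $W^{1,p}$ for some $p>d$. For $u\in H^m$ and $\|s\|\le r$, Morrey's inequality gives
$$
|u\{\pi(s)\}-u(s)|^p\lesssim h^{p-d}\int_{\|s'-s\|\le2h}\|\nabla u(s')\|^p\,ds'.
$$
Integrating over $s$ shows that $u\circ\pi-u$ has $L^p$ norm $O(h\|u\|_{H^m})$ on the ball. The functions $\psi_k$ and $w_{kl}$ belong to $L^{p/(p-1)}$, because $|w_{kl}(s)|\lesssim\|s\|^{1-d}$ and $p>d$. The standard deviation of a linear functional of $Z$ is comparable to its norm as a functional on $H^m$. Hölder's inequality therefore shows that the discretized variables satisfy
$$
\|Y_k^h-Y_k\|_2+\|W_{kl}^h-W_{kl}\|_2\lesssim h.
$$
These differences are Gaussian, so the same order holds in every fixed $L^q$ norm.

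For small $h$, the covariance of $Y^h$ is also comparable to $I$, so $E\|Y^h\|^{-6}\lesssim1$. Moreover,
$$
|\Theta_{kl}(y)-\Theta_{kl}(y')|\lesssim\|y-y'\|(\|y\|^{-3}+\|y'\|^{-3}).
$$
Hölder's inequality now gives $E|a_h^*-a^*|\lesssim h$ and $E(a_h^*)^2\lesssim1$. $\square$

By stationarity, any site may serve as the origin. Define the corrected estimator
$$
c^*=\hat c\,\exp\{T(\hat a)(a_h^*-\hat a)/n\}.
$$

**Theorem 5.** *Let the sites lie in a bounded set $D\subset\mathbb R^d$, $d\in\{2,3\}$, and satisfy the conditions of Lemma 5 with $h\le h_0$. Then, with a constant that may also depend on $D$, $r$ and the $\psi_k$,*
$$
\sup e_{TV}(c^*)\lesssim n^{-1/2}+h\kappa+\kappa^2 .
$$
*In particular, if $h=O(n^{-1/6})$, the error is $O(n^{-1/2})$ for $d=2$ and $O(n^{-1/3})$ for $d=3$.*

*Proof.* We may assume $\kappa\le\kappa_0$. Equation (5) holds for $c^*$ with $\Delta$ replaced by
$$
\Delta^*=T_0(a_h^*-a_0)+(\Delta-T_0\hat t)+\{T(\hat a)-T_0\}(a_h^*-\hat a).
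$$
This is a function of $U$, so it is independent of $\chi$. Since $F\asymp1$, the last two terms are bounded in $L^2$, by (7) and Lemmas 2 and 5. Thus $|E\Delta^*|\lesssim1+hG$ and $\|\Delta^*\|_2\lesssim G\asymp n^{1/2}\kappa$. Apply (12). The final statement follows from the bounds on $\kappa$ in the proof of Corollary 1. $\square$

## 3. Comparison on Regular Designs

### 3.1 Setup

Consider a grid of spacing $h\le1/2$ in a cube of side $\lambda\ge1$. Then $n\asymp(\lambda/h)^d$ and $N_j\asymp\min(\lambda^d2^{jd},n)$. Summing the series in (2) gives Table 1.

*Table 1. Orders of the design indices for a grid.*

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|---|
| $G$ | $\lambda$ | $\lambda^2\log(1/h)$ | $\lambda^3h^{-1}$ | $\lambda^4h^{-2}$ | $\lambda^dh^{2-d}$ |
| $F$ | $\lambda$ | $\lambda^2$ | $\lambda^3$ | $\lambda^4\log(1/h)$ | $\lambda^dh^{4-d}$ |
| $\kappa$ | $h^{1/2}$ | $h\log(1/h)$ | $h^{1/2}$ | $\{\log(1/h)\}^{-1/2}$ | $1$ |

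### 3.2 A fixed domain

Taking $\lambda=1$ shows that all four rates in Corollary 1 are attained. Table 2 compares the estimators. We add $n^{-1/2}$ to each error, since the normal approximation has an error of this order even when the range is known.

*Table 2. Exact orders of $n^{-1/2}+\sup e_K$ for grids in a fixed cube.*

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|---|
| Fixed range | $n^{-1/2}$ | $n^{-1/2}\log n$ | $n^{-1/6}$ | $1$ | $1$ |
| Joint maximum likelihood | $n^{-1/2}$ | $n^{-1/2}\log n$ | $n^{-1/6}$ | $(\log n)^{-1/2}$ | $1$ |
| Best possible | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/3}$ | $(\log n)^{-1}$ | $1$ |

The first two rows come from Theorems 4 and 2. The lower bounds in the last row come from part 3 of Theorem 2. They are attained by $\hat c$ when $d=1$ and by $c^*$ when $d=2,3$. When $d=4$, part 1 of Theorem 3 shows that the bound is attained by maximizing the likelihood over a larger compact interval with $J$ in its interior.

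The last column concerns only the $N(0,2c^2)$ approximation. For $d\geq5$, Castruccio (2026) obtains a normal limit whose variance accounts for estimation of the range.

### 3.3 A domain that is large relative to the range

In Table 1, $\kappa$ depends on the spacing but not on the size of the domain. By contrast, for $d\le3$ the index $F^{1/2}\kappa$ of the fixed-range estimator has order $\lambda^{d/2}\kappa$. Shortening the range on a given domain is equivalent to enlarging the domain, so the benefit of estimating the range grows as the range decreases. In the plane, for example, joint estimation gives a uniformly valid approximation as soon as $h\to0$. A misspecified fixed range requires $\lambda h\log(1/h)\to0$.

This agrees with the simulations of Kaufman & Shaby. For $\nu=0.5$, $n=1600$ and effective ranges $1$, $0.3$ and $0.1$, their nominal 95% intervals have coverages of 94%, 94% and 90% under joint estimation. With the range fixed at twice its true value, the coverages are 94%, 84% and 5%. The comparison is qualitative, since our constants are not explicit and their search interval was very wide.

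## 4. Discussion

The bounds above identify orders of magnitude, and their constants depend on the interval allowed for the range. If length is measured in units of $\rho_U$, the constant in Theorem 2 depends only on $d$, $\nu$ and $\rho_U/\rho_L$. We have not tracked how it grows with this ratio. For a particular data set, the score correlation $T/(n\operatorname{tr}A_1^2)^{1/2}$ can be computed exactly, and by Lemma 1 it may replace $\kappa$ in all our bounds.

The estimator $c^*$ shows that the rate $n^{-1/3}$ is attainable in three dimensions and that maximum likelihood is not optimal at second order. We have not tuned the functions $\psi_k$, and the variance of $a^*$ may be large, so we make no claim about its performance in moderate samples. Finding unbiased estimators of $a$ with small variance would be a useful next step.

We have retained the assumptions of a known mean, known smoothness and no measurement error. First-order theory is now available without them (Li, 2022; Castruccio, 2026; Simas & Wallin, 2026). A factorization like (5) holds in any mean-zero Gaussian model with a free scale parameter, so Lemma 4 remains available when further covariance parameters are estimated. Lemmas 1 and 2 would have to be replaced, because covariance matrices with different smoothness are not uniformly comparable. We leave the exact error in those models open.
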